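# Orientation-reversing source-free flows and the limits of approximation by VPNets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Volume-preserving networks (VPNets) uniformly approximate the flow map of every $C^1$ source-free field. We ask how far $C^1$ can be lowered in the Sobolev scale $W^{1,p}$. We consider continuous, compactly supported fields whose DiPerna–Lions flow map is continuous, injective and volume-preserving on the cube $[-1,1]^D$. For every $D\ge2$ we construct such a field in $W^{1,D}$ whose flow map is an orientation-reversing homeomorphism of the cube. This map is at uniform distance at least $1$ from every VPNet. For $p>D$ we prove that the flow maps considered preserve orientation and, if $D\ne4$, are uniform limits of sigmoid VPNets. For autonomous fields with $D\ge3$, the same dichotomy holds with critical exponent $D-1$.

## 1. Introduction

Neural networks with a built-in geometric structure are widely used to learn dynamical systems. For source-free systems the relevant structure is volume. Building on NICE [1], Zhu, Zhu, Zhang, Tang and Liu [2] introduced R-VPNets and LA-VPNets. Both architectures approximate the flow map of any $C^1$ source-free field, uniformly on compact sets. The earlier work [3] treats smooth fields. It also shows that every bounded injective measure-preserving map can be approximated in $L^q$, $q<\infty$. It is therefore in the uniform norm that the regularity of the field can matter.

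Velocity fields of incompressible fluids are often known only to be Sobolev functions. Such fields still have a unique measure-preserving flow, defined almost everywhere [4, 5]. This flow can disconnect a set or collapse a segment [6]. We exclude these defects by considering only flow maps that have the evident properties of a VPNet: continuity, injectivity and preservation of volume. The question is for which $p$ the approximation theorem of [2] survives.

The remaining issue is orientation. One might expect a homeomorphism produced by a flow to preserve it. Indeed, for $p>1$ the flow map has approximate Jacobian $+1$ almost everywhere [7, 8]. However, the flow need not be continuous at intermediate times. The main contributions of this paper are as follows.

- For $D\ge2$, we construct a continuous source-free field of arbitrarily small $W^{1,D}$ norm whose flow map is an orientation-reversing homeomorphism of the cube. No VPNet of any size approximates it.
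- We prove that orientation reversal is impossible for $p>D$. For $D\ne4$, the approximation theorem on the cube thus extends to the flow maps above exactly when $p>D$.
- For continuous autonomous fields with $D\ge3$, we prove the same results with $D-1$ as the critical exponent. The approximation half again requires $D\ne4$.

The closest earlier example is due to Goldstein and Hajłasz [9]. They constructed a measure- and orientation-preserving homeomorphism with approximate Jacobian $-1$ almost everywhere. We use their idea of rearranging nested cubes. The new difficulty is to generate such a map by a Sobolev field, and to our knowledge no orientation-reversing homeomorphism was previously known to be a DiPerna–Lions flow map.

We also borrow the pinching of a segment from Alberti, Crippa and Mazzucato [6], and the rigid transport of small cubes from [11, 12, 13]. The exponent $D$ is known to govern almost everywhere uniqueness of trajectories [10, 11, 12]. Our positive results start from the pointwise inequality used for that purpose in [10, 11].

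Section 2 describes the networks and the flow maps. Section 3 states and proves the results. Section 4 discusses what remains open.

## 2. The VPNet architectures and Sobolev flow maps

Let $D\ge2$ and put
$$U=[-1,1]^D,\qquad \rho(x)=(-x_1,x_2,\dots,x_D),\qquad \|F\|_U=\max_{1\le d\le D}\ \sup_{x\in U}|F_d(x)|.$$
Let $\mathcal E$ be the set of continuous injective maps $\phi:U\to\mathbb R^D$ with $\operatorname{vol}\phi(E)=\operatorname{vol}E$ for every Borel set $E\subset U$. Such a map has constant local degree $+1$ or $-1$ in the interior of $U$. Accordingly, it preserves or reverses orientation.

### 2.1. The networks

A *shear* adds to a block of consecutive coordinates a function of the remaining coordinates $\bar x$. An R-VPNet is a composition of shears with functions $a\sigma(K\bar x+b)$. An LA-VPNet is composed of linear shears, translations, and shears with functions $a\sigma(\bar x)$. Here $\sigma$ is a continuous activation function. The two classes are denoted by $\Psi_R$ and $\Psi_{LA}$.

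Scaling the added functions to zero shows that every VPNet is an orientation-preserving homeomorphism of $\mathbb R^D$. We need only the smooth case of the known approximation theorem.

**Proposition 1** ([2, 3]). *Let $\sigma$ be the sigmoid. The time-one map of a smooth, compactly supported, time-dependent source-free field is a uniform limit on $U$ of elements of $\Psi_R$, and also of elements of $\Psi_{LA}$.*

### 2.2. The flow maps

Consider
$$\frac{dy}{dt}=f(t,y),\qquad y(0)=x,\qquad \operatorname{div}_y f=0. \tag{1}$$

**Proposition 2** ([4, 5]). *Let $f\in L^1([0,1];W^{1,1}(\mathbb R^D))$ be bounded, compactly supported and source-free. There are measure-preserving maps $X_t$ such that $t\mapsto X_t(x)$ solves (1) for a.e. $x$. Any measurable family of solutions that starts from a Borel set and transports Lebesgue measure with bounded density agrees with $X$ a.e. on that set. Reversing time yields an a.e. inverse of $X_1$.*

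We call $X_1$ the *flow map* of $f$.

**Definition 1.** For $1\le p\le\infty$, let $\mathcal{VF}_p$ consist of those $\phi\in\mathcal E$ that agree a.e. on $U$ with the flow map of a continuous, compactly supported, source-free field $f\in L^1([0,1];W^{1,p}(\mathbb R^D))$. Let $\mathcal{VF}^{\rm aut}_p$ be the subclass for which $f$ can be chosen independent of time.

## 3. Approximation results for Sobolev flows

The main results are the following.

**Theorem 1** (Time-dependent fields). *Let $D\ge2$.*

1. *If $1\le p\le D$, there is $\phi\in\mathcal{VF}_p$ such that $\|\phi-\psi\|_U\ge1$ for every $\psi\in\Psi_R\cup\Psi_{LA}$, with any continuous activation.*
2. *If $p>D$, every $\phi\in\mathcal{VF}_p$ preserves orientation. If also $D\ne4$ and $\sigma$ is the sigmoid, then $\phi$ lies in the uniform closures of both $\Psi_R$ and $\Psi_{LA}$.*

**Theorem 2** (Autonomous fields). *Let $D\ge3$. For the class $\mathcal{VF}^{\rm aut}_p$, assertion 1 of Theorem 1 holds when $1\le p\le D-1$, and assertion 2 holds when $p>D-1$.*

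Both lower bounds come from one example.

**Theorem 3** (An orientation-reversing flow map). *Let $D\ge2$ and $\varepsilon>0$. There is a continuous source-free field $f\in W^{1,D}(\mathbb R\times\mathbb R^D)$, compactly supported in $[0,1]\times\mathbb R^D$, with $\|\nabla_{t,x}f\|_{L^D}<\varepsilon$ and the following property. Up to a null set, its flow map is the identity outside $U$, and on $U$ it is a volume-preserving homeomorphism $h:U\to U$ with*
$$h=\rho\ \text{ on }\partial U,\qquad \operatorname{vol}\{x\in U: h(x)\ne x\}<\varepsilon .$$

**Corollary 1.** *If $D\ne4$ and $1\le p\le D$, then $\mathcal{VF}_p$ is uniformly dense in $\mathcal E$.*

### 3.1. Construction of the example

The map $h$ will be a limit of orientation-reversing homeomorphisms $h_j$. Reflecting each cube of a fine partition turns $h_j$ into a discontinuous map $\Phi_j$ that preserves orientation piecewise. We arrange that $\Phi_{j+1}\Phi_j^{-1}$ moves only thin walls. A thin wall can be broken into droplets, and droplets can be transported at small cost because points have zero $D$-capacity.

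In this subsection, maps that agree a.e. are identified, products denote composition, and all boxes are axis-parallel.

A field is *admissible* if it is continuous, source-free, compactly supported in $[0,1]\times\mathbb R^D$, and belongs to $W^{1,D}(\mathbb R\times\mathbb R^D)$. Its *speed* is $\|f\|_\infty$ and its *cost* is $\|\nabla_{t,x}f\|_{L^D}$. Its flow map is called a *move*, and a *smooth move* if $f$ is smooth. We use four elementary rules.

**(M1)** Running a field in a time interval of length $\tau\le1$ multiplies its speed by $\tau^{-1}$ and its cost by at most $\tau^{-2}$. Time reversal changes neither, so moves form a group. Suppose infinitely many fields, supported in one ball, are run in consecutive intervals of total length at most $1$. If the resulting speeds tend to zero and the resulting costs are summable, their sum is admissible. Its flow map is the a.e. limit of the finite compositions.

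**(M2)** The conjugate of a move by a similarity is a move. If the ratio is $r\le1$, speed and cost are multiplied by at most $r$.

**(M3)** The sum of $n$ translates of a field with disjoint supports has the same speed and $n^{1/D}$ times the cost. Balls of radius $Cr$ about $r$-separated points can be divided into classes of disjoint balls, where the number of classes depends only on $C$ and $D$.

**(M4)** A matrix in $SL_D(\mathbb R)$, or a polynomial shear, agrees with a smooth move on any given ball. To see this, cut off a potential of the generating field. In the same way, a smooth move can translate finitely many disjoint compact convex bodies to any prescribed disjoint positions. Indeed, mark a point $c_i$ in each body. Translating the bodies by $tc_i$ keeps them disjoint and sends them far apart. Do this for both configurations, and use that configurations of distinct points in $\mathbb R^D$ form a connected space.

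**Lemma 1.** *Every permutation of finitely many cubes of a cubic lattice, acting on them by translations and elsewhere by the identity, is a move.*

*Proof. Step 1: cutting a cube.* Write $\zeta=(x_1,x_2)$, $\langle s\rangle=\sqrt{1+s^2}$ and $\nabla^\perp=(\partial_2,-\partial_1,0,\dots,0)$. Choose $q\in C_c^\infty(\mathbb R)$ with $q(s)=s$ near $[-1,1]$. Choose a smooth $\vartheta$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Both functions
$$H_1(\zeta)=-\operatorname{arsinh}(x_1)\,q\big(x_2/\langle x_1\rangle\big),\qquad H_2(\zeta)=x_2\,\vartheta\big(x_1/\langle x_2\rangle\big)$$
satisfy $|\nabla H|\le C$ and $|\nabla^2H|\le C/(1+|\zeta|)$.

Let $\chi\in C_c^\infty((-5,5)^D)$ equal $1$ on $[-4,4]^D$. For either choice of $H$ and $0<a\le1$, put $u_a=\nabla^\perp[\chi(x)\,aH(\zeta/a)]$. Then
$$|u_a|\le C,\qquad |\nabla u_a|\le \frac{C}{a+|\zeta|},\qquad |\partial_au_a|\le \frac Ca .$$
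Let $a(t)$ be smooth and nondecreasing on $[0,1]$, equal to $t^D$ near $0$ and to $1$ near $1$. The field $f=a'(t)u_{a(t)}$ is continuous, vanishes at $t=0,1$, and satisfies
$$|\partial_tf|\le C\Big(|a''|+\frac{a'^2}{a}\Big)\le C,\qquad \int|\nabla_xf|^D\,dx\le C|a'|^Da^{1-D}\le C. \tag{2}$$
The second estimate uses the local integrability of $1/|\zeta|$. Thus $f$ is admissible.

Take $H=H_1$ and run this field backwards, so that $a$ decreases from $1$ to $0$. Call the move $P$. Put $w_a(s)=\sqrt{a^2+s^2}$. Where $\chi=1$ and $|x_2|\le w_a(x_1)$, the stream function is $-a\operatorname{arsinh}(x_1/a)\,x_2/w_a(x_1)$. Direct differentiation shows that there $dx/da=u_a(x)$ conserves
$$\int_0^{x_1}w_a(s)\,ds\qquad\text{and}\qquad \frac{x_2}{w_a(x_1)} .$$
Trajectories from $U$ therefore remain in this region, with $|x_1|\le2$. So $P$ maps the halves $U_\pm=U\cap\{\pm x_1\ge0\}$ into the wedges
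$$V_\pm=\{|x_2|\le\pm x_1\le2\}\times[-1,1]^{D-2}.$$

Next run the field for $H_2$ forwards. Here $u_a=0$ on $V_-$ and $u_a=e_1$ on $V_++ae_1$. This move fixes $V_-$ and translates $V_+$ by $e_1$. By (M4), translate the right wedge by a further $9e_1$ while fixing the left one. Finally apply $P^{-1}$ and its translate by $10e_1$, which have disjoint supports. The composite move fixes $U_-$ pointwise and translates $U_+$ by $10e_1$.

*Step 2: removing side effects.* Among finitely many disjoint boxes, we can now cut any one along a coordinate hyperplane. We move the others far away and apply a similar copy of the move of Step 1. By repetition, for any box $\Omega$ made of lattice cubes there is a move $S$ that translates these cubes to pairwise disjoint positions.

Let $B_1,\dots,B_4$ be disjoint lattice cubes. Let $g$ be a smooth move translating $B_1,B_2$ onto $B_3,B_4$. Choose $\Omega$ to contain the support of $g$. Conjugating a move from (M4) by $S$ gives a move $w$ that equals the transposition $(B_1\,B_2)$ on $\Omega$. Since $w$ preserves the complement of $\Omega$, where $g$ is the identity,
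$$w^{-1}gwg^{-1}=(B_1\,B_2)(B_3\,B_4)\quad\text{on }\mathbb R^D.$$

A transposition of two disjoint cubes is a product of $2^D$ transpositions of half-size cubes. Pair each factor with the same distant auxiliary transposition. The auxiliary factors cancel because $2^D$ is even, so the transposition is a move. Cubes that touch are exchanged through a distant third cube. ∎

From now on $\delta=2^{-K}$ with $K$ large. A family of moves indexed by $\delta$ is *cheap* if it is generated by admissible fields that are supported in one ball, have uniformly bounded speeds, and have costs tending to zero with $\delta$. Cheapness is preserved by inversion, by products with a fixed number of factors, and by conjugation with a fixed isometry.

A *thin box* is a fixed integer translate of a product of intervals $[0,1]$, $[0,\delta]$ and $[1-\delta,1]$, with a fixed number $m\ge1$ of short factors. Its volume is $\ell^D$, where $\ell=\delta^{m/D}$.

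**Lemma 2.** *Let $W$ be a thin box, and let $p_*$ be an integer point outside the unit cube containing it. Let $Q=p_*+\ell Q_0$, where $Q_0$ is a fixed unit lattice cube. Let $\Theta$ be the involution that exchanges $W$ and $Q$ by an affine map with positive diagonal linear part, and is the identity elsewhere. Then $\Theta$ is cheap.*

*Proof.* After a lattice isometry, $W=[0,1]^{D-m}\times[0,\delta]^m$. Fix large integers $N$ and $n$. Constants $C$ without subscripts do not depend on them. Divide $W$ into the $N^{D-m}$ pieces
$$W_i=p_i+[0,1/N]^{D-m}\times[0,\delta]^m .$$

*Step 1: forming droplets.* Let $\Delta\in SL_D(\mathbb R)$ be diagonal, with $D-m$ entries $2^{-m/D}$ followed by $m$ entries $2^{1-m/D}$. Then $\Delta^K$ is the linear part of $\Theta$ on $W$. For $0\le k\le K$, the set $\Delta^k(W_i-p_i)$ lies in the ball of radius
$$r_k=\sqrt D\,\big(2^{-k/D}/N+\ell\big).$$
Fix a smooth move equal to $\Delta$ on the unit ball. For $k=0,\dots,K-1$, run its copy with centre $p_i$ and ratio $r_k$ for a time $1/(2(k+1)^2)$. This applies $\Delta^K$ to $W_i$ about $p_i$. For small $\delta$, the speed and the cost are at most
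$$C\sum_{k<K}(k+1)^4r_k\le C\big(1/N+K^5\ell\big)\le C/N,$$
and the support lies within $C/N$ of $p_i$.

By (M3), divide the pieces into $C$ classes so that the supports within each class are disjoint. Fix one class and treat its pieces simultaneously. The resulting move $G$ fixes $Q$. It has speed at most $C$ and cost at most
$$CN^{(D-1)/D}/N=CN^{-1/D}.$$

*Step 2: transporting the droplets.* For $e\in\mathbb R^D$ choose a smooth source-free field $v_0^e$, linear in $e$, that equals $e$ for $|x|\le1$ and vanishes for $|x|\ge2$. Put
$$v^e(x)=\frac1n\sum_{k=1}^nv_0^e(2^kx).$$
This field equals $e$ for $|x|\le2^{-n}$ and vanishes for $|x|\ge1$. The gradients of the summands live on non-overlapping annuli and have equal $L^D$ norms. Hence
$$\|v^e\|_\infty\le C|e|,\qquad \|v^e\|_{W^{1,D}}\le C|e|\,n^{1/D-1}. \tag{3}$$

Let $L=L(N,n)$ be a large integer. Let $\lambda(t)$ decrease smoothly from $1$ to $L\ell$, be constant near $t=0,1$, and satisfy $|\lambda'|+|\lambda''|\le C$. Set $p_i(t)=p_*+\lambda(t)(p_i-p_*)$ and
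$$f(t,x)=\lambda'(t)\sum_i v^{\,p_i-p_*}\!\left(\frac{4N(x-p_i(t))}{\lambda(t)}\right),$$
where the sum is over the chosen class. The summands have disjoint supports. If $L$ is large enough, these supports avoid $Q$, and each droplet $G(W_i)$ is translated rigidly with $p_i(t)$.

The resulting move $T$ has speed at most $C$. The time derivative of each summand is bounded by a constant times the rescaled profile and its spatial gradient. So (3) and scale invariance bound the cost by $C_Nn^{1/D-1}$.

*Step 3: exchanging.* After subtracting $p_*$ and dividing by $\ell$, the boxes $TG(W_i)$ and $\Theta(W_i)$ are independent of $\delta$. They are unions of cubes of the lattice $N^{-1}\mathbb Z^D$. By Lemma 1 and (M2), exchanging them by translations is a move $s$ with speed and cost at most $C_{N,n}\ell$.

The conjugate $(TG)^{-1}s\,TG$ equals $\Theta$ on $W_i\cup\Theta(W_i)$ for each $i$ in the class, and is the identity elsewhere. Multiplying over the classes gives $\Theta$. Its speed is at most $C+C_{N,n}\ell$, and its cost is at most
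$$CN^{-1/D}+C_Nn^{1/D-1}+C_{N,n}\ell .$$
For small $\delta$ all supports lie in one ball. Choosing first $N$, then $n$, and then $\delta$ proves the lemma. ∎

For a finite partition $\mathcal P$ of $U$ into cubes, let $\beta_{\mathcal P}$ reflect each cube in its own midplane $x_1=\text{const}$, and be the identity outside $U$. Write $\beta=\beta_{\{U\}}$.

The cube $U$ consists of $2^D$ unit cubes. The *core* of a unit cube is the concentric cube of side $1-2\delta$, and the remainder is its *wall*.

**Lemma 3.** *There are an integer $b\ge1$ and volume-preserving bi-Lipschitz homeomorphisms $\gamma_\delta$ of $\mathbb R^D$, equal to the identity outside the interior of $U$, with the following properties.*

*(a) $\gamma_\delta$ translates each core in $U$ onto its image under $\rho$.*

*(b) $\operatorname{Lip}(\gamma_\delta^{-1})\le\delta^{-b}$.*

*(c) Let $\mathcal Q_\delta$ consist of the cores in $U$ and the lattice cubes of side $\delta^{b+1}$ that fill the walls. Then $\beta_{\mathcal Q_\delta}\gamma_\delta\beta$ is cheap and fixes the cores pointwise.*

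*Proof. Step 1: the homeomorphism.* Let $\mu$ translate each unit cube of $U$ onto its mirror image. On each $2\times2$ block in the directions $x_1,x_2$, it is a double transposition, hence a product of two $3$-cycles. Each $3$-cycle has the form
$$Z\to Z+e\to Z+e'\to Z,$$
where $e=\pm e_i$ and $e'=\pm e_{i'}$ with $i\ne i'$. It equals $[A,B]=ABA^{-1}B^{-1}$, where $A$ shifts the row $Z+\mathbb Ze$ by $e$ and $B$ shifts the row $Z+\mathbb Ze'$ by $e'$.

Use translated coordinates $y$ in which $Z=[0,1]^D$. Let $A_\delta$ be the identity off the row $Z+\mathbb Ze$, and on that row put
$$A_\delta(y)=y+e\prod_{l\ne i}\Big(1-\big(1-y_l/\delta\big)_+-\big(1-(1-y_l)/\delta\big)_+\Big). \tag{4}$$
This is a continuous shear with $\operatorname{Lip}(A_\delta^{\pm1})\le C/\delta$. It agrees with $A$ on all cores. Define $B_\delta$ in the same way. Replace every $[A,B]$ in the factorization of $\mu$ by $[A_\delta,B_\delta]$, and call the product $\gamma_\delta$.

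We use a standard fact about bijections $F,F'$. If every point moved by both lies in $Z$, then
$$[F,F']=\mathrm{id}\quad\text{outside }Z\cup F(Z)\cup F'(Z). \tag{5}$$
Thus $[A_\delta,B_\delta]$ is supported in the three cubes $Z$, $Z+e$, $Z+e'$. The assertion about the support follows, as do (a) and (b) for a suitable $b=b(D)$.

*Step 2: $\mu^{-1}\gamma_\delta$ is cheap.* Expanding the product in (4) gives $A_\delta=A\prod_\alpha A_\alpha$, with $3^{D-1}-1$ commuting factors $A_\alpha$. Each is a possibly discontinuous shear in the direction $e$, of displacement at most $1$. It is supported on an infinite row of thin boxes. When the short sides of that row are stretched to length $1$, it becomes a polynomial shear independent of $\delta$.

Fix a large integer $R=R(D)$, and keep only the thin boxes in the cubes $Z+ke$ with $|k|\le R$. A product $\Theta_\alpha$ of $2R+1$ involutions from Lemma 2 exchanges their union affinely with a row of cubes of side $\ell$ at $p_*=(20,\dots,20)$. On this small row, $A_\alpha$ corresponds to a fixed polynomial shear rescaled by $\ell$. By (M4) and (M2), the latter agrees there with a cheap smooth move $S_\alpha$ supported within $O(\ell)$ of $p_*$. Put
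$$\tilde A=A\prod_\alpha\Theta_\alpha S_\alpha\Theta_\alpha .$$
If $R$ is large, then $\tilde A^{\pm1}=A_\delta^{\pm1}$ on $[-10,10]^D$. Moreover, $\tilde A$ moves only points of the row $Z+\mathbb Ze$ and points near $p_*$.

Construct $\tilde B$ likewise, using $-p_*$. Only points of $Z$ are moved by both $\tilde A$ and $\tilde B$. By (5), the commutator $[\tilde A,\tilde B]$ is supported in the same three cubes as $[A_\delta,B_\delta]$. On these cubes the two commutators agree. Hence they are equal.

It follows that $\gamma_\delta$ is a fixed word in row shifts and in maps $(\Theta_\alpha S_\alpha\Theta_\alpha)^{\pm1}$. Deleting the latter leaves $\mu$. Therefore $w_\delta=\mu^{-1}\gamma_\delta$ is a product of a fixed number of conjugates of these maps by words $\pi$ in the row shifts. Each $\pi$ translates unit cubes by integer vectors independent of $\delta$, and is the identity near $\pm p_*$. So
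$$\pi^{-1}\Theta_\alpha S_\alpha\Theta_\alpha\pi=(\pi^{-1}\Theta_\alpha\pi)\,S_\alpha\,(\pi^{-1}\Theta_\alpha\pi),$$
and $\pi^{-1}\Theta_\alpha\pi$ is again a product of $2R+1$ involutions from Lemma 2. Thus $w_\delta$ is cheap.

*Step 3: the reflections.* Since $w_\delta$ is supported in $U$,
$$\beta_{\mathcal Q_\delta}\gamma_\delta\beta=(\beta_{\mathcal Q_\delta}\mu\beta)(\rho\,w_\delta\,\rho).$$
The second factor is cheap and fixes the cores. The map $\mu\beta$ reflects each unit cube in its own midplane, so the first factor also fixes the cores. On each wall, the first factor agrees with the map $J$ that cuts the unit cube into slices of thickness $\delta^{b+1}$, perpendicular to $e_1$, and reverses their order by translations.

We first estimate the reversal of $2^n$ slices of a whole unit cube. It is the product of $n$ maps, indexed by $0\le k<n$. The $k$th exchanges the two halves of every dyadic cube of side $2^{-k}$. By Lemma 1, (M2) and (M3), it has bounded speed and cost at most $C2^{-k}(2^{kD})^{1/D}=C$. The reversal therefore has speed and cost at most $Cn^3$, with support in a fixed ball.

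If $n=O(K)$, its copy of ratio $\ell$ is cheap, because $\ell K^3\to0$. Conjugating by the involution of Lemma 2 shows that reversing $2^n$ slices of a thin box is cheap.

For a $J$-invariant set $E$, let $J_E$ equal $J$ on $E$ and the identity elsewhere. Then $J_{E\triangle E'}=J_EJ_{E'}$. A wall point with $k\ge1$ coordinates in short intervals lies in $2^k-1$ of the thin boxes of its unit cube. So the wall is the symmetric difference of all these boxes, and two cases remain.

- If the first side of a thin box $W$ is long, then $J_W$ reverses $\delta^{-b-1}$ slices of $W$.
- Otherwise, pair $W$ with its mirror image $W'$ in the unit cube. Then $J_{W\cup W'}$ exchanges $W$ and $W'$ by translation and reverses $\delta^{-b}$ slices of each. The exchange is a product $\Theta\Theta'\Theta$ of involutions from Lemma 2.

All these maps are cheap, which proves (c). ∎

We can now build the field.

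*Proof of Theorem 3.* Start with $h_0=\rho|_U$ and $\mathcal P_0=\{U\}$. Given $h_j$ and $\mathcal P_j$, choose a small $\delta_j$ as specified below. In each cube of $\mathcal P_j$ place homothetic copies of $\gamma_{\delta_j}$ and $\mathcal Q_{\delta_j}$. This defines a homeomorphism $\Gamma_j$ of $U$ and a refinement $\mathcal P_{j+1}$. Put
$$h_{j+1}=\Gamma_jh_j,\qquad \Phi_j=\beta_{\mathcal P_j}h_j .$$

*Convergence.* We claim that every $Q\in\mathcal P_j$ satisfies
$$\operatorname{diam}Q\le2^{-j}\operatorname{diam}U,\qquad \operatorname{Lip}(h_j^{-1}|_Q)\operatorname{diam}Q\le2^{-j}\operatorname{diam}U. \tag{6}$$
On passing to a core, the diameter is at least halved and $\Gamma_j^{-1}$ is a translation. On passing to a wall cube, the diameter is multiplied by $\delta_j^{b+1}/2$ and the Lipschitz constant by at most $\delta_j^{-b}$. So (6) follows by induction.

For $k\ge j$, the map $\Gamma_k$ preserves each cube of $\mathcal P_j$. By (6), both $h_j$ and $h_j^{-1}$ are uniformly Cauchy. The limit $h$ of $h_j$ is therefore a volume-preserving homeomorphism of $U$, and $h=\rho$ on $\partial U$. Also $\Phi_0=\mathrm{id}$ and $\Phi_j\to h$ almost everywhere.

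*The field.* The map $\Phi_{j+1}\Phi_j^{-1}=\beta_{\mathcal P_{j+1}}\Gamma_j\beta_{\mathcal P_j}$ is the product of the copies of the move in Lemma 3(c), one for each cube of $\mathcal P_j$. Denote the cost of that move by $\kappa(\delta_j)$.

Each cube of $\mathcal P_j$ is a translate of $rU$, with $r$ in a finite set $R_j$. A ratio $r$ gives rise to the two ratios $r(1/2-\delta_j)$ and $r\delta_j^{b+1}/2$. Hence
$$\sum_{r\in R_j}r\le2^{-j}.$$
At most $r^{-D}$ cubes have ratio $r$. By (M1)–(M3), one field treats all of them, with speed at most $Cr$ and cost at most $C\kappa(\delta_j)$. Here $C$ depends only on $D$, and all supports lie in one ball.

Run this field for a time $(j+1)r/4$, taking the stages $j=0,1,\dots$ in order. The total time is at most $\sum_j(j+1)2^{-j}/4=1$. At stage $j$ the speed is at most $C/(j+1)$, and the cost is at most
$$C\kappa(\delta_j)\sum_{r\in R_j}r^{-2}.$$
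The set $R_j$ is fixed before $\delta_j$ is chosen. We may therefore choose $\delta_j$ so that this cost and the total volume of the new walls are both less than $\varepsilon2^{-j-1}$.

Rule (M1) gives an admissible field of cost less than $\varepsilon$. Its flow map is $h$ on $U$ and the identity outside. A point that lies in none of the walls is fixed by every stage, which gives the last assertion. ∎

### 3.2. Proofs of the approximation results

We first show that the exponents cannot be raised.

**Lemma 4.** *Let $\phi\in\mathcal{VF}_p$ with $p>D$, or let $D\ge3$ and $\phi\in\mathcal{VF}^{\rm aut}_p$ with $p>D-1$. Then $\phi$ is differentiable, with Jacobian $1$, at some interior point of $U$. In particular, $\phi$ preserves orientation.*

*Proof.* We may assume $p<\infty$. A continuous $g\in W^{1,p}(\mathbb R^k)$ with $p>k$ is differentiable a.e. [14], and
$$|g(z+w)-g(z)|\le G(z)|w|\quad\text{for all }z,w,\qquad \|G\|_{L^p}\le C\|\nabla g\|_{L^p}. \tag{7}$$
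Indeed, Morrey's inequality gives (7) with $G=C(\mathcal M|\nabla g|^q)^{1/q}$, where $k<q<p$ and $\mathcal M$ is the maximal operator.

*Time-dependent fields.* Apply (7) to $f(t,\cdot)$. By Fubini's theorem and measure preservation, we can choose an interior point $x$ whose trajectory $z(t)=X_t(x)$ has three properties:

- $z(1)=\phi(x)$;
- $G(t,z(t))$ is integrable;
- for a.e. $t$, the field $f(t,\cdot)$ is differentiable at $z(t)$, with traceless derivative $A(t)$.

Let $M'=AM$ and $M(0)=I$. Then $\det M(1)=1$.

Let $y$ be any solution starting at $x+w$. Grönwall's inequality gives $d:=y-z=O(|w|)$. Write $d'=Ad+E$. Then $|E|\le CG(t,z(t))|w|$, and $E(t)=o(|w|)$ for a.e. $t$. Dominated convergence gives
$$y(1)=z(1)+M(1)w+o(|w|). \tag{8}$$
For a.e. small $w$ we can take $y(1)=\phi(x+w)$. By continuity, $\phi$ is differentiable at $x$ with derivative $M(1)$.

*Autonomous fields.* If $f=0$ on $U$, then $\phi$ is the identity. Otherwise apply (7) on the coordinate hyperplanes, which have dimension $D-1<p$. We obtain $G\in L^p(\mathbb R^D)$ with $G\ge|\nabla f|$. At a.e. point, both (7) and differentiability hold for increments in any of the subspaces $e_i^\perp$.

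Choose $x$ as before, with differentiability understood in this restricted sense, and with $f(x)\ne0$. Put $A=\nabla f(z)$ and $u=f(z)$. We can also require
$$u'=Au. \tag{9}$$
To obtain (9) for a.e. $x$, apply the chain rule to mollifications of $f$ along $X_t(x)$, and pass to the limit using measure preservation. By (9), $u$ never vanishes. So $[0,1]$ splits into finitely many intervals $[t_0,t_1]$, on each of which some component $u_i$ has no zero. It suffices to prove the analogue of (8) on one such interval.

Let $y$ be a solution with $y(t_0)=z(t_0)+w$, extended to all times by Peano's theorem. Define a time change $\theta$ by
$$y_i(\theta(t))=z_i(t),\qquad \theta(t_0)=t_0+O(|w|).$$
Put $d(t)=y(\theta(t))-z(t)\in e_i^\perp$ and $\eta(t)=\theta(t)-t$. The function $\theta$ can be continued as long as $d$ is small, and then
$$\theta'=\frac{f_i(z)}{f_i(z+d)},\qquad d'=\theta'f(z+d)-f(z),\qquad |\eta'|+|d'|\le CG(z)|d| .$$
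For small $w$, Grönwall's inequality shows that $\theta$ exists on the whole interval and that $d,\eta=O(|w|)$. Since $f$ is continuous, $\theta'\to1$ uniformly as $w\to0$, and
$$y(t)-z(t)=\xi(t)+o(|w|),\qquad\text{where }\xi=d-\eta u.$$
By (9),
$$\xi'=A\xi+E,\qquad E=\theta'\big(f(z+d)-f(z)\big)-Ad .$$
Again $|E|\le CG(z)|w|$, and $E(t)=o(|w|)$ for a.e. $t$. Dominated convergence gives the required linearization on $[t_0,t_1]$, and hence (8). We conclude as before. ∎

The next lemma combines the following known results, valid for $D\ne4$.

- **(T1)** An orientation-preserving embedding of a neighbourhood of $U$ into $\mathbb R^D$ agrees on $U$ with a compactly supported homeomorphism of $\mathbb R^D$. This follows from the Schoenflies and stable homeomorphism theorems [15, 16, 17].
- **(T2)** Consider two finite Borel measures of equal mass on a compact connected manifold. Suppose both have no atoms, have full support, and vanish on the boundary. Then a homeomorphism that fixes the boundary pointwise carries one to the other [18, 19].
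- **(T3)** On a closed smooth $D$-manifold, a volume-preserving homeomorphism isotopic to the identity is a uniform limit of smooth volume-preserving diffeomorphisms [20, 21, 22, 23].

**Lemma 5.** *If $D\ne4$, every orientation-preserving $\phi\in\mathcal E$ is a uniform limit on $U$ of smooth moves.*

*Proof.* The maps $\phi(\lambda x)/\lambda$ converge to $\phi$ as $\lambda\uparrow1$. We may thus assume that $\phi$ is a volume-preserving embedding of a neighbourhood of $U$. By (T1), extend $\phi|_U$ to a homeomorphism $g$ supported in a large cube $B$.

Apply (T2) on $B\setminus\operatorname{int}U$ to Lebesgue measure and its pullback by $g$. This makes $g$ volume-preserving without changing it on $U\cup\partial B$. Regard $g$ as a map of a large torus. It is isotopic to the identity by Alexander's trick. By (T3), we may replace $\phi$ by a smooth embedding $g$ of a convex neighbourhood of $U$, with Jacobian $1$.

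The family $(g(tx)-g(0))/t$, a translation, and a path in $SL_D(\mathbb R)$ connect $g$ smoothly to the inclusion through volume-preserving embeddings. The velocity of this isotopy is source-free on a contractible domain. It therefore has a potential depending smoothly on time. Cutting off the potential gives a smooth move equal to $g$ on $U$. ∎

*Proof of Theorem 1.* Suppose $\phi$ is an orientation-reversing homeomorphism of $U$ onto a translate $y+U$. If $\|\phi-\psi\|_U<1$, the linear homotopy from $\phi$ to $\psi$ avoids $y$ on $\partial U$. Then $\deg(\psi,\operatorname{int}U,y)=-1$. This is impossible for an orientation-preserving homeomorphism $\psi$, and in particular for a VPNet.

The map $h$ of Theorem 3 lies in $\mathcal{VF}_p$ for all $p\le D$, which proves assertion 1. Assertion 2 follows from Lemmas 4 and 5 and Proposition 1. ∎

*Proof of Theorem 2.* Take $f$ and $h$ from Theorem 3 in dimension $D-1$. Let $v$ be a smooth, compactly supported, source-free field on $\mathbb R^D$ that equals $e_D$ on a sufficiently large ball. For $(x',s)\in\mathbb R^{D-1}\times\mathbb R$ put
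$$F(x',s)=3v(x',s)+3\big(f(s-1,x'),0\big).$$
This field is continuous, compactly supported and source-free. It lies in $W^{1,D-1}(\mathbb R^D)$, because $f$ is Sobolev jointly in time and space.

In unit time, every trajectory from $U$ crosses the whole slab $1\le s\le2$. By Proposition 2, almost every one follows the flow of $f$ there. So the flow map on $U$ is
$$(x',s)\mapsto(h(x'),s+3).$$
This is an orientation-reversing, volume-preserving homeomorphism onto $U+3e_D$. The degree argument above gives the lower bound for $p\le D-1$. For $p>D-1$, apply Lemmas 4 and 5 and Proposition 1. ∎

*Proof of Corollary 1.* Divide $U$ into small equal cubes and apply a homothetic copy of $h$ in each. Then use Lemma 1 to translate each cube onto its mirror image. The resulting move agrees with $\rho$ on the boundary of every small cube. It is therefore a homeomorphism of $U$, uniformly close to $\rho$.

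For $\phi\in\mathcal E$, Lemma 5 applies to either $\phi$ or $\phi\rho$. In the second case, precompose the approximating smooth move with the move just constructed. ∎

## 4. Conclusions and future works

We studied flow maps of continuous, compactly supported, source-free Sobolev fields that are volume-preserving embeddings of the cube. Such a map can reverse orientation exactly when $p\le D$. For autonomous fields with $D\ge3$, this happens exactly when $p\le D-1$. If $D\ne4$, these are also the exact ranges in which uniform approximation by sigmoid VPNets fails. The lower bound applies equally to every architecture consisting of orientation-preserving homeomorphisms. A mean-squared loss need not detect it, since the map of Theorem 3 is the identity outside a set of small volume.

The positive results have two limitations. First, they are stated for the cube, and they fail for general compact sets when $p<\infty$. Replacing $t^D$ by $t^k$ in Lemma 1 gives (2) with exponent $k$, so cube exchanges are flow maps of $W^{1,k}$ fields. An exchange can take a cube out of a surrounding shell while fixing the shell, and homeomorphisms cannot approximate this. Second, for $D=4$ we prove preservation of orientation above the critical exponent, but not approximability, because (T3) is unavailable.

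It would also be interesting to know whether the field of Theorem 3 can be made Hölder continuous.

## References

[1] L. Dinh, D. Krueger, Y. Bengio, NICE: Non-linear independent components estimation, ICLR Workshop, 2015.

[2] A. Zhu, B. Zhu, J. Zhang, Y. Tang, J. Liu, VPNets: Volume-preserving neural networks for learning source-free dynamics, arXiv:2204.13843.

[3] A. Zhu, P. Jin, Y. Tang, Approximation capabilities of measure-preserving neural networks, Neural Networks 147 (2022) 72–80.

[4] R. J. DiPerna, P.-L. Lions, Ordinary differential equations, transport theory and Sobolev spaces, Invent. Math. 98 (1989) 511–547.

[5] L. Ambrosio, Transport equation and Cauchy problem for BV vector fields, Invent. Math. 158 (2004) 227–260.

[6] G. Alberti, G. Crippa, A. L. Mazzucato, Exponential self-similar mixing by incompressible flows, J. Amer. Math. Soc. 32 (2019) 445–490.

[7] C. Le Bris, P.-L. Lions, Renormalized solutions of some transport equations with partially $W^{1,1}$ velocities and applications, Ann. Mat. Pura Appl. 183 (2004) 97–130.

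[8] G. Crippa, C. De Lellis, Estimates and regularity results for the DiPerna–Lions flow, J. Reine Angew. Math. 616 (2008) 15–46.

[9] P. Goldstein, P. Hajłasz, A measure and orientation preserving homeomorphism with approximate Jacobian equal $-1$ almost everywhere, Arch. Ration. Mech. Anal. 225 (2017) 65–88.

[10] L. Caravenna, G. Crippa, A directional Lipschitz extension lemma, with applications to uniqueness and Lagrangianity for the continuity equation, Comm. Partial Differential Equations 46 (2021) 1488–1520.

[11] E. Bruè, M. Colombo, C. De Lellis, Positive solutions of transport equations and classical nonuniqueness of characteristic curves, Arch. Ration. Mech. Anal. 240 (2021) 1055–1090.

[12] A. Kumar, Nonuniqueness of trajectories on a set of full measure for Sobolev vector fields, Arch. Ration. Mech. Anal. 248 (2024).

[13] R. Colombo, A. Kumar, Sharpness of the Osgood criterion for the continuity equation with divergence-free vector fields, arXiv:2601.12096.

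[14] L. C. Evans, R. F. Gariepy, Measure Theory and Fine Properties of Functions, CRC Press, 1992.

[15] M. Brown, H. Gluck, Stable structures on manifolds I–III, Ann. of Math. 79 (1964) 1–58.

[16] E. E. Moise, Affine structures in 3-manifolds V, Ann. of Math. 56 (1952) 96–114.

[17] R. C. Kirby, Stable homeomorphisms and the annulus conjecture, Ann. of Math. 89 (1969) 575–582.

[18] J. C. Oxtoby, S. M. Ulam, Measure-preserving homeomorphisms and metrical transitivity, Ann. of Math. 42 (1941) 874–920.

[19] A. Fathi, Structure of the group of homeomorphisms preserving a good measure on a compact manifold, Ann. Sci. École Norm. Sup. 13 (1980) 45–93.

[20] J. Munkres, Obstructions to the smoothing of piecewise-differentiable homeomorphisms, Ann. of Math. 72 (1960) 521–554.

[21] S. Müller, Uniform approximation of homeomorphisms by diffeomorphisms, arXiv:0901.1002.

[22] Y.-G. Oh, $C^0$-coerciveness of Moser's problem and smoothing area preserving homeomorphisms, arXiv:math/0601183.

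[23] J.-C. Sikorav, Approximation of a volume-preserving homeomorphism by a volume-preserving diffeomorphism, preprint, 2007.
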